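\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\exch}{\mathsf{exchange}}
\newcommand{\pull}{\mathsf{pull}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Work-optimal, deterministic, multiway co-ranking\\ in logarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic parallel algorithm for multiway co-ranking: given $k$ nonempty ordered arrays with $N$ elements in total and a rank $i$, determine how many of the first $i$ elements of their stable merge come from each array. The algorithm takes $\Oh(\log N)$ time and $\Oh(k\log(2N/k))$ work on an EREW PRAM. The work is optimal in the worst case. For the median of an even number of equally long arrays, no deterministic CREW algorithm with this much work is asymptotically faster. To our knowledge, the time bounds of earlier deterministic, work-optimal algorithms contain the product of $\log k$ and $\log(N/k)$. On a CREW PRAM, the algorithm cuts the arrays at any $q$ ranks at once in $\Oh(\log N)$ time with $\Oh(\log\binom{N+kq}{N})$ work. This matches the information bound for cutting equally long arrays into equally large output blocks when $N,k,q\geq2$ are powers of two. The same method selects from an $n\times n$ matrix with ordered rows and columns in $\Oh(\log n)$ time with $\Oh(n)$ work. The algorithms use expander graphs, and their constant factors are very large.
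\end{abstract}

\section{Introduction}

We study how to divide the stable merge of $k$ ordered arrays into blocks of prescribed sizes without performing the merge. The arrays hold $N$ elements in total. The first $i$ elements of the merged sequence consist of one prefix of each array, and the lengths of these prefixes are the \emph{co-ranks} of the rank $i$. Once the co-ranks of the block boundaries are known, the blocks can be merged independently and with perfect load balance. For two arrays, Siebert and Tr\"aff~\cite{ST} find the co-ranks by a single binary search in $\Oh(\log N)$ time. For $k$ arrays, $\Theta(k\log(2N/k))$ operations are necessary and sufficient in the worst case~\cite{FJ82}, which is the cost of one binary search per array. One may therefore hope that $k$ processors can co-rank $k$ arrays as fast as one processor co-ranks two.

The usual algorithms proceed in rounds. A round takes a few samples from each array, selects among the samples, and discards a constant fraction of the remaining candidates. There are about $\log(N/k)$ rounds, and each ends in a decision that depends on all $k$ arrays. Without concurrent writes such a decision takes $\Omega(\log k)$ time, so the two logarithms multiply. Taking more samples reduces the number of rounds, but increases the work.

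In this paper we show that the two logarithms need only be added. We co-rank deterministically in $\Oh(\log N)$ time with $\Oh(k\log(2N/k))$ work on an exclusive-read, exclusive-write (EREW) PRAM (Proposition~\ref{prop:corank}). The rounds of our algorithm take constant time and make no global decision. The algorithm keeps a tentative division of the input into a left and a right side, and refines it while it still contains errors. Elements that appear to be settled are tied into ever larger bundles, so that watching them costs little. Bundles that contain an error are drawn back and taken apart faster than the bundling spreads the errors.

The algorithm reads the rank one bit per round, starting with the most significant bit. Computations for nearby ranks therefore share their early rounds. With concurrent reads (CREW), this lets us cut the arrays at any $q$ ranks in $\Oh(\log N)$ time with $\Oh(\log\binom{N+kq}{N})$ work (Proposition~\ref{prop:many}). The method also applies to matrices with ordered rows and columns (Proposition~\ref{prop:matrix}). Section~\ref{sec:lower} gives matching lower bounds for the median and for balanced partitions.

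The results concern asymptotic complexity on a synchronous shared-memory machine. The constant factors rule out direct practical use, and we make no claim for machines on which each array can be read only by its owner.

Co-ranking of two arrays goes back to Akl and Santoro~\cite{AS}, and we use the terminology of~\cite{ST}. The multiway problem, also called multisequence selection, is the splitting step of parallel multiway merging and sorting~\cite{ABSS,VSIR}. Optimal sequential algorithms for ordered arrays and matrices are due to Frederickson and Johnson~\cite{FJ82,FJ84}; see also~\cite{KKZZ}. Work-optimal PRAM algorithms for $k$ arrays appear in~\cite{HNO}. All deterministic, work-optimal algorithms that we know of have the product $\log k\cdot\log(N/k)$ in their time bounds. Logarithmic time was obtained in~\cite{CCWK} for partitions whose block sizes are prescribed only up to a constant factor. For $n\times n$ matrices, the best deterministic EREW time with linear work that we know of is $\Oh(\log n\log\log n\log^*n)$~\cite{SH,SR}. Two extreme cases of our results are known: for $k=N$ they give Han's optimal parallel selection~\cite{Han}, and for $k=q=N$ optimal parallel sorting~\cite{AKS,Cole}.

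Several ingredients are borrowed. The repeated halving of input blocks is from~\cite{FJ82,FJ84}. Comparisons along an expander, and an invariant under which errors become geometrically rarer with their distance from the right place, are from the sorting network of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}. Expanders were applied to selection in~\cite{Han,Pip}. Letting a group of elements travel under one key resembles the soft heap~\cite{Cha}, which is used for sequential selection in~\cite{KKZZ}. Our contribution is a combination of splitting, bundling and error correction in which a round takes constant time and the total work is that of the sequential algorithm, up to a constant factor.

\section{A multiway co-ranking algorithm}

Let $A_1,\ldots,A_k$ be nonempty ordered arrays of lengths $n_1,\ldots,n_k$, and let $N=\sum_j n_j$. We compare elements by key, then by array number, and then by position. In this order they form the stable merge $C[0,\ldots,N-1]$. Fix a rank $i$, $0\leq i<N$. The elements of $C[0,\ldots,i-1]$ are \emph{small} and all others are \emph{large}. The co-rank in $A_j$ is the number of small elements of $A_j$. It suffices to find $C[i]$, since one binary search per array then gives the co-ranks.

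Work is the total number of operations. Arithmetic and shifts on $\Oh(\log N)$-bit indices take constant time, and keys are only compared and copied. We use the standard algorithms for prefix sums, broadcasting and compaction~\cite{JaJa}. Logarithms are binary.

The algorithm sees its input as a \emph{block tree}. This is a complete binary tree with $\bar N=2^h$ leaves, which are the input elements and possibly some padding elements larger than all input elements. A \emph{block} is the set of leaves below a node. It is described by a record of constant size that includes its minimum and maximum. We require that the record of the root is available, that the records of the two halves of a block can be obtained from its record in constant time, and that doing so for disjoint blocks reads disjoint memory cells. A block is \emph{mixed} if it contains both a small and a large element.

\begin{lemma}\label{lem:tree}
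In $\Oh(\log N)$ time and $\Oh(\sum_j\log(1+n_j))$ work, an EREW PRAM can set up a block tree for $A_1,\ldots,A_k$ with $\bar N<4N$, and compute numbers $c(\delta)$ for $\delta=2,4,\ldots,\bar N$ such that
\[
1\leq c(\delta)\leq k,\qquad \sum_\delta c(\delta)=\Oh\Big(\sum_j\log(1+n_j)\Big),
\]
and for every rank $i<N$ at most $c(\delta)$ blocks of size $\delta$ are mixed.
\end{lemma}

\begin{proof}
Pad $A_j$, without storing the padding, to a length $n'_j<2n_j$ that is a power of two. Its aligned intervals form a block tree in which the minimum and maximum of a block are its end elements.

For $\delta=1,2,4,\ldots$, and until a single tree remains, join the trees that have $\delta$ leaves in pairs. If their number is odd, first add one tree of padding. Each new root stores its two children, its minimum and its maximum. By induction, the number of new roots with $\delta$ leaves is
\[
a(\delta)=\Big\lceil\sum_{j:\,n'_j<\delta}n'_j/\delta\Big\rceil .
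\]
Hence $\bar N<4N$, and the $\Oh(\log N)$ constant-time rounds use $\Oh(k+\log N)$ work. The arrays are bucketed by padded length beforehand, within the same bounds: count sequentially in groups of $\Theta(\log N)$ arrays, and take prefix sums of the counts.

An ordered array contains at most one mixed block of each size, and a tree of padding contains none. We can therefore take $c(\delta)=a(\delta)+|\{j:n'_j\geq\delta\}|$. This number lies between $1$ and $k$ and is at most $1+\sum_j\min(1,n'_j/\delta)$. Summing over $\delta$ gives $\Oh(\log N+k+\sum_j\log n'_j)$. Both $k$ and $\log N$ are at most $\sum_j\log(1+n_j)$.
\end{proof}

We fix the constants
\[
\lambda=2^{11},\qquad K=2^{19},\qquad \sigma=1/K .
\]
The following primitive is the expander halver of~\cite{AKS}. It moves nearly all small keys to one array or nearly all large keys to another, without knowing which keys are small.

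\begin{lemma}\label{lem:exchange}
Let $P$ and $Q$ be arrays of $m$ keyed items each, where $m$ is a power of two. There is a procedure $\exch(P,Q)$, consisting of a constant number of rounds of $m$ disjoint compare-and-swap operations, with the following property. Let any threshold divide the keys into small and large ones. If afterwards $P$ holds $x$ large keys and $Q$ holds $y$ small keys, then
\[
xy\leq\sigma^2(m-x)(m-y).
\]
\end{lemma}

\begin{proof}
We use the Margulis--Gabber--Galil expander~\cite{GG}, in the form of~\cite[Theorem~8.2]{HLW}. On $\mathbb Z_w\times\mathbb Z_w$, take the four permutations that send $(u,v)$ to $(u+2v,v)$, $(u+2v+1,v)$, $(u,v+2u)$ and $(u,v+2u+1)$, together with their inverses. The theorem states that the average of these eight permutation matrices has norm at most $5\sqrt2/8<1$ on the vectors with coordinate sum zero.

This covers $m=w^2$. For $m=2w^2$, combine each permutation with both permutations of one extra bit, which adds only zero eigenvalues. Taking all compositions of a suitable constant length, we obtain constantly many permutations $\pi_1,\ldots,\pi_d$ whose average matrix $M$ has norm at most $\sigma$ on the vectors with sum zero. Each can be evaluated in constant time.

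In round $e$, for all $z$ in parallel, compare $P[z]$ with $Q[\pi_e(z)]$ and put the item with the smaller key into $P$. The key at a position of $P$ never increases, and the key at a position of $Q$ never decreases. At the end, therefore, $P[z]\leq Q[\pi_e(z)]$ for all $z$ and $e$.

Let $\xi$ be the indicator vector of the large keys in $P$, and $\eta$ that of the small keys in $Q$. Then $\xi^{T}M\eta=0$. Splitting each vector into a constant vector and a vector with sum zero gives
\[
\frac{xy}{m}\leq\sigma\sqrt{\frac{x(m-x)}{m}}\sqrt{\frac{y(m-y)}{m}},
\]
and the claim follows.
\end{proof}

The objects moved by the algorithm are \emph{tokens}. A token is one of the following:
\begin{itemize}
\item a block of the tree;
\item a \emph{dummy}, which stands for a number of copies of $-\infty$ (small) or of $+\infty$ (large);
\item a \emph{bundle}, which is a record pointing to two tokens of equal weight.
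\end{itemize}
The \emph{weight} of a token is the number of elements it stands for, and is always a power of two. Every token carries its minimum and maximum. Two tokens of equal weight can be bundled in constant time. Any token of weight at least two can be split into its two halves in constant time. Records are never modified.

The algorithm runs in stages $t=0,\ldots,h$. Stage $t$ has a \emph{precision} $\Delta_t=\bar N/2^t$ and a \emph{block size} $\delta_t$, which is a power of two. Put $\mu_t=\Delta_t/\delta_t$. The block sizes form a \emph{schedule} if
\begin{enumerate}
\item[(S1)] $1\leq\delta_t\leq\Delta_t$,
\item[(S2)] $\delta_{t-1}/\delta_t\in\{1,2,4\}$ for $t\geq1$, and
\item[(S3)] at most $\mu_t$ blocks of size $\delta_t$ are mixed.
\end{enumerate}
Within a stage we omit the index $t$.

The state consists of two \emph{sides}, $L$ and $R$, each divided into \emph{levels}. Level $s$ of a side, denoted $L_s$ or $R_s$, is an array of
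\begin{equation}\label{eq:shape}
K\mu/2^s\ \text{ tokens of weight }\ 4^s\delta,\qquad s=0,1,\ldots,\log(K\mu/4).
\end{equation}
Thus there are $\Oh(\mu)$ tokens in all. An element, including a copy of $\pm\infty$, is \emph{misplaced} if it is large and in $L$, or small and in $R$. A token is \emph{bad} if it contains a misplaced element. So a token of $L$ is bad exactly when its maximum is large, and a token of $R$ is bad exactly when its minimum is small. These notions are used only in the analysis.

The operation $\pull(s)$ draws bad tokens from level $s+1$ down to level $s$. On the left side it has three steps.
\begin{enumerate}
\item Bundle the tokens of $L_s$ in fours. This gives an array $Q$ of $m=K\mu/2^{s+2}$ tokens, which have the same weight as the $2m$ tokens of $L_{s+1}$.
\item For each of the two halves $P$ of $L_{s+1}$ in turn, call $\exch(P,Q)$ with the maxima as keys.
\item Split each token of $Q$ into four. The resulting tokens are the new $L_s$.
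\end{enumerate}
On the right side it does the same, but calls $\exch(Q,P)$ with the minima as keys. If $s$ is the last level, $\pull(s)$ does nothing.

\begin{lemma}\label{lem:pull}
Suppose that levels $s$ and $s+1$ of a side together contain at most $\beta$ bad tokens, where $\beta\leq K\mu/2^{s+3}$. After $\pull(s)$, level $s$ of that side contains at most $4\beta$ bad tokens, and level $s+1$ at most $4\sigma^2\beta$.
\end{lemma}

\begin{proof}
Consider the left side; the right side is symmetric. Bundling does not increase the number of bad tokens, and $\exch$ only moves tokens. After either call in the second step, let $P$ contain $x$ bad tokens and let $Q$ contain $y$ tokens that are not bad. Then $m-y\leq\beta\leq m/2$. Lemma~\ref{lem:exchange} gives $x\cdot m/2\leq\sigma^2m\beta$, so each half of $L_{s+1}$ keeps at most $2\sigma^2\beta$ bad tokens. In the third step, only the at most $\beta$ bad tokens of $Q$ can have bad parts.
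\end{proof}

\begin{algorithm}[t]
\caption{$\mathsf{select}(i)$ finds $C[i]$, given a block tree and a schedule.}
\label{alg:select}
\begin{algorithmic}[1]
\STATE fill the levels~(\ref{eq:shape}) of stage $0$ with dummies, $-\infty$ in $L$ and $+\infty$ in $R$
\STATE replace $\mu_0$ tokens of $R_0$ by the $\mu_0$ blocks of size $\delta_0$
\FOR{$t=1,\ldots,h$}
\STATE bundle the tokens of every level in groups of $g=4\delta_t/\delta_{t-1}$ \label{ln:bundle}
\STATE renumber every level $s$ as $s+1$
\STATE discard the levels with fewer than four tokens \label{ln:discard}
\STATE create $L_0$ and $R_0$ from $K\mu_t$ dummies of weight $\delta_t$ each, $-\infty$ in $L_0$ and $+\infty$ in $R_0$
\IF{$\lfloor i/\Delta_t\rfloor$ is odd}
\STATE replace $\mu_t$ dummies of $L_0$ by dummies of value $+\infty$ \label{ln:bit}
\ENDIF
\FOR{two sweeps}
\STATE $\pull(s)$ for all even $s$ in parallel \label{ln:even}
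\STATE $\pull(s)$ for all odd $s$ in parallel \label{ln:odd}
\STATE $\exch(L_0,R_0)$ with the minima as keys \label{ln:centre}
\ENDFOR
\ENDFOR
\STATE sort the $2K$ elements of $L_0$ and $R_0$; put the lower $K$ in $L_0$ and the upper $K$ in $R_0$ \label{ln:sort}
\RETURN the least element that is in $R$ or has been discarded from $R$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:select} starts with the whole input on the right side. In each stage it moves every token one level outwards and opens a new level $0$. This restores the shape~(\ref{eq:shape}), because $g\in\{1,2,4\}$, $g\delta_{t-1}=4\delta_t$ and $\mu_{t-1}/g=\mu_t/2$. In particular, $\mu_{t-1}\leq2\mu_t$. If the next bit of $i$ is one, Line~\ref{ln:bit} places $\Delta_t$ large elements on the left side, which makes room there for as many small ones.

Lines~\ref{ln:even}--\ref{ln:centre} form a \emph{sweep}. A sweep moves bad tokens towards level $0$, where errors on the two sides cancel. Every bundle is created with a weight larger than the current block size, and the block size never increases. Hence \emph{the tokens at level $0$ are blocks or dummies}. By (S3), all but at most $\mu$ of them are entirely small or entirely large.

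Let $b_s$ be the larger of the numbers of bad tokens in $L_s$ and in $R_s$. Let $e_L$ and $e_R$ be the numbers of misplaced elements on the two sides.

\begin{lemma}\label{lem:sweep}
Suppose that $|e_R-e_L|\leq\Delta$, and that $b_s\leq\gamma\mu\lambda^{-s}$ for all $s\geq0$, where $\gamma\leq10\lambda$. A sweep leaves $e_R-e_L$ unchanged, and afterwards
\[
b_0\leq5\mu\qquad\text{and}\qquad b_s\leq\frac{24\gamma}{\lambda}\,\mu\lambda^{-s}\quad\text{for all }s\geq1 .
\]
\end{lemma}

\begin{proof}
Elements change sides only in Line~\ref{ln:centre}. Consider a swap of two tokens of weight $\delta$ that contain $a$ and $a'$ large elements. They contribute $\delta-a-a'$ to $e_R-e_L$ both before and after the swap. So this difference does not change.

For even $s$, apply Lemma~\ref{lem:pull} with $\beta=(1+1/\lambda)\gamma\mu\lambda^{-s}$. Its hypothesis holds because $2\gamma\leq20\lambda\leq K/8$. As $8\sigma^2\leq\lambda^{-2}$, after Line~\ref{ln:even} we have
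\[
b_s\leq5\gamma\mu\lambda^{-s}\ \text{ for even }s,\qquad
b_s\leq\gamma\mu\lambda^{-s-1}\ \text{ for odd }s .
\]
For odd $s$, the lemma now applies with $\beta=6\gamma\mu\lambda^{-s-1}\leq60\mu\lambda^{-s}$. After Line~\ref{ln:odd} we get $b_s\leq24\gamma\mu\lambda^{-s-1}$ and $b_{s+1}\leq24\sigma^2\gamma\mu\lambda^{-s-1}$. In both lines, a last level that is left untouched satisfies the stated bound already. Since $\sigma^2\leq1/\lambda$, the claim follows for all $s\geq1$.

On either side, the number of misplaced elements outside level $0$ is now at most
\[
\sum_{s\geq1}4^s\delta\cdot240\mu\lambda^{-s}=\frac{960}{\lambda-4}\,\Delta<\Delta .
\]
After Line~\ref{ln:centre}, let $x$ tokens of $L_0$ have a large minimum and let $y$ tokens of $R_0$ have a small minimum. Lemma~\ref{lem:exchange} gives $\min(x,y)\leq\sigma K\mu=\mu$.

A bad token at level $0$ is either a mixed block or consists entirely of misplaced elements. In the latter case it is counted by $x$ or $y$. So one of the sides has at most $2\mu$ bad tokens at level $0$, and therefore at most $3\Delta$ misplaced elements in all. As $|e_R-e_L|\leq\Delta$, neither side has more than $4\Delta$ misplaced elements. Level $0$ of either side thus has at most $4\mu$ entirely misplaced tokens and at most $\mu$ mixed ones.
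\end{proof}

\begin{lemma}\label{lem:select}
For any schedule, Algorithm~\ref{alg:select} returns $C[i]$. It takes $\Oh(\log\bar N)$ time and $\Oh(\sum_t\mu_t)$ work on an EREW PRAM.
\end{lemma}

\begin{proof}
We claim that after stage $t$,
\begin{equation}\label{eq:inv}
e_R-e_L=i\bmod\Delta_t,\qquad b_s\leq5\mu_t\lambda^{-s}\ \text{ for all }s\geq0,
\end{equation}
and no bad token has been discarded. After the initialization, $e_R=i$, $e_L=0$, and only the $\mu_0$ blocks can be bad. So the claim holds for $t=0$.

Assume it for stage $t-1$. A level discarded in Line~\ref{ln:discard} had at most eight tokens before Line~\ref{ln:bundle}. If its old number was $s$, then $\mu_{t-1}2^{-s}\leq8/K$, so $b_s\leq40/K<1$. Thus no bad token is discarded.

The only new misplaced elements are those of Line~\ref{ln:bit}. They increase $e_L$ by $\Delta_t$ exactly when $i\bmod\Delta_{t-1}\geq\Delta_t$, which gives the first part of~(\ref{eq:inv}). Before the sweeps we have $b_0\leq\mu_t$, and for $s\geq1$
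\[
b_s\leq5\mu_{t-1}\lambda^{-(s-1)}\leq10\lambda\cdot\mu_t\lambda^{-s}.
\]
Lemma~\ref{lem:sweep} therefore applies to the first sweep with $\gamma=10\lambda$, and to the second with $\gamma=240$. Since $24\cdot240/\lambda<5$, the claim holds for stage $t$.

In the last stage, $\Delta_h=\delta_h=\mu_h=1$. By~(\ref{eq:inv}), all misplaced elements are at level $0$, and $e_L=e_R$. Hence exactly $K$ of the $2K$ elements at level $0$ are small, and no element is misplaced after Line~\ref{ln:sort}. The elements in $R$ or discarded from $R$ are then exactly the large ones, and the least of them is $C[i]$.

The initial blocks are obtained by splitting the root, in $\Oh(\log\bar N)$ time and $\Oh(\mu_0)$ work. Stage $t\geq1$ consists of a constant number of steps on $\Oh(\mu_t)$ tokens. It discards a constant number of tokens, so one processor can maintain the least element discarded from $R$. The final state has constant size.

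The array positions used in a step depend only on the schedule and on $i$. Each of the $\Oh(\mu_t)$ processors of stage $t$ can therefore be given its own copy of the parameters of its stage and level in advance. Doing this by doubling, for all stages in parallel, takes $\Oh(\log\bar N)$ time and $\Oh(\sum_t\mu_t)$ work. Different tokens contain disjoint blocks and share no bundle records, and $\exch$ works along permutations. All memory accesses are thus exclusive.
\end{proof}

It remains to choose the schedule. The result is that the work is bounded by the number of blocks that may be mixed.

\begin{proposition}\label{prop:general}
Let a block tree with $\bar N\geq2$ leaves and a rank $i$ be given, together with numbers $c(\delta)\geq1$ for $\delta=2,4,\ldots,\bar N$ such that at most $c(\delta)$ blocks of size $\delta$ are mixed. Then $C[i]$ can be found deterministically in $\Oh(\log\bar N)$ time and $\Oh(\sum_\delta c(\delta))$ work on an EREW PRAM.
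\end{proposition}

\begin{proof}
Let $\delta_t^*$ be the largest power of two $\delta\leq\Delta_t$ such that $\delta'c(\delta')\leq\Delta_t$ for all $\delta'=2,4,\ldots,\delta$. The value $\delta=1$ always qualifies, and $\delta_t^*$ does not increase with $t$. Put
\[
\delta_h=1,\qquad \delta_t=\min(\delta_t^*,4\delta_{t+1})\quad\text{for }t<h .
\]
One processor computes these numbers in $\Oh(h)$ time by linear scans. Conditions (S1) and (S3) hold because $\delta_t\leq\delta_t^*$ and a block of size one is never mixed. Condition (S2) holds because $\delta_{t+1}\leq\delta_t\leq4\delta_{t+1}$.

Let $\mu_t^*=\Delta_t/\delta_t^*$. For $t<h$ we have $\mu_t=\max(\mu_t^*,\mu_{t+1}/2)$, so $\sum_t\mu_t\leq2\sum_t\mu_t^*$. If $\delta_t^*=\delta<\bar N$, then $\Delta_t<2\delta\,c(2\delta)$ by maximality. The precisions are distinct powers of two, so the stages with $\delta_t^*=\delta$ contribute less than $4c(2\delta)$ to $\sum_t\mu_t^*$. The value $\delta_t^*=\bar N$ can occur only for $t=0$, and then $\mu_0^*=1$. Lemma~\ref{lem:select} completes the proof.
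\end{proof}

\begin{proposition}\label{prop:corank}
The co-ranks of any rank $i$ in $k$ nonempty ordered arrays with $N$ elements in total can be computed deterministically on an EREW PRAM in $\Oh(\log N)$ time. With $u_j=\min(n_j,\,N-n_j,\,i,\,N-i)$, the work is
\[
\Oh\Big(k+\sum_{j=1}^k\log(1+u_j)\Big),
\]
which is $\Oh(k\log(2N/k))$.
\end{proposition}

\begin{proof}
The co-rank in $A_j$ lies between $\max(0,i-N+n_j)$ and $\min(n_j,i)$, and these bounds differ by $u_j$. Restrict $A_j$ to the $u_j$ elements between them, reduce $i$ by the total length of the removed prefixes, and drop the empty arrays. If none or all of the remaining elements are small, we are done. Otherwise find the least remaining large element by Lemma~\ref{lem:tree} and Proposition~\ref{prop:general}, broadcast it, and search for it in each restricted array. The last bound follows from the concavity of the logarithm.
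\end{proof}

For $k=2$ the work bound is that of~\cite{ST}, up to a constant factor. For large $k$ and ranks close to $0$ or $N$, the sequential bound of~\cite{FJ82} can be smaller than ours. Proposition~\ref{prop:general} also attains, in logarithmic time, the optimal worst-case work for ordered matrices~\cite{FJ84}.

\begin{proposition}\label{prop:matrix}
In an $m\times n$ matrix with nondecreasing rows and columns, $m\leq n$, the entry of any given rank can be found deterministically in $\Oh(\log 2n)$ time and $\Oh(m\log(2n/m))$ work on an EREW PRAM.
\end{proposition}

\begin{proof}
Pad both dimensions to powers of two, without storing the padding, and break ties by row and then by column. Form a block tree by halving the row and column ranges alternately until the blocks form an $m\times m$ grid, and the column ranges only from then on. The minimum and maximum of a block are two of its corners.

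Suppose the blocks of one size form an $a\times a'$ grid. Along a diagonal of the grid, each block is entirely smaller than the next, so fewer than $a+a'$ blocks are mixed. Up to the $m\times m$ grid these bounds sum to $\Oh(m)$. For each of the remaining $\log(n/m)$ sizes, each row has at most one mixed block. Now apply Proposition~\ref{prop:general}.
\end{proof}

\section{Parallel multiway merging}

To divide a merge into many blocks we need the co-ranks of many ranks $0\leq i_1<\cdots<i_q<N$. Together they cut $A_j$ into at most $\min(n_j,q+1)$ nonempty pieces. By the \emph{partition} we mean the list of these pieces for every array, each labelled with the output block to which it belongs.

Algorithm~\ref{alg:select} uses the rank only to decide whether to execute Line~\ref{ln:bit}. For a fixed schedule, its state after stage $t$ therefore depends only on the $t$ leading bits of the $h$-bit number $i$. Algorithm~\ref{alg:many} uses this to share the early stages among all ranks.

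\begin{algorithm}[h]
\caption{Partitioning of $A_1,\ldots,A_k$ at the ranks $i_1,\ldots,i_q$.}
\label{alg:many}
\begin{algorithmic}[1]
\STATE set up the block tree of Lemma~\ref{lem:tree}
\STATE $\kappa\gets2^{\lceil\log k\rceil}$; $\delta_t\gets\max(1,\Delta_t/\kappa)$ for all $t$
\STATE create the initial state of Algorithm~\ref{alg:select}
\FOR{$t=1,\ldots,\lfloor\log q\rfloor$}
\STATE make two copies of every state, and run stage $t$ on them with bit $0$ and bit $1$, respectively
\ENDFOR
\FORALL{$r=1,\ldots,q$ in parallel}
\STATE copy the state for the leading bits of $i_r$, and complete Algorithm~\ref{alg:select} to find $C[i_r]$
\ENDFOR
\STATE for every $j$, rank the shorter of $A_j$ and $(C[i_1],\ldots,C[i_q])$ in the longer \label{ln:rank}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:many}
Algorithm~\ref{alg:many} computes the partition of $k$ nonempty ordered arrays with $N$ elements in total at any $q$ ranks, given in increasing order. On a CREW PRAM it takes $\Oh(\log N)$ time and
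\[
\Oh\left(\log\binom{N+kq}{N}\right)
\]
work. This is $\Oh(kq\log(2N/(kq)))$ if $kq\leq N$, and $\Oh(N\log(2kq/N))$ otherwise.
\end{proposition}

\begin{proof}
We use that $\log\binom{x+y}{x}=\Theta(x\log(2y/x))$ for $1\leq x\leq y$.

The chosen block sizes give $\mu_t=\min(\kappa,\Delta_t)$. They form a schedule for every rank $i<N$, since at most $k\leq\kappa$ blocks of each size are mixed, and no block of size one is. Each $C[i_r]$ is thus correct by Lemma~\ref{lem:select}. Copying a state means copying its $\Oh(\mu_t)$ tokens. The records below them are shared, which is harmless because they are only read. Each stage therefore still takes constant time.

Stage $t$ is run $\min(q,2^t)$ times, and $2^t<4N/\Delta_t$. Let $x=\min(N,kq)$ and $y=\max(N,kq)$. Up to a constant factor, the work of the stage with precision $\Delta$ is at most
\[
\min(k,\Delta)\cdot\min(q,N/\Delta)=\min(x,\;q\Delta,\;kN/\Delta).
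\]
The stages with $\Delta\leq x/q$ contribute a geometric sum of size $\Oh(x)$, and so do those with $\Delta\geq kN/x$. The two limits have ratio $y/x$, so at most $1+\log(y/x)$ stages lie between them. The total is $\Oh(x\log(2y/x))$, as claimed.

In Line~\ref{ln:rank}, an ordered sequence of length $a$ is ranked in one of length $a'\geq a$ as follows. Merge it with $a$ evenly spaced elements of the longer sequence, for instance by the algorithm of~\cite{ST}. Then finish with one binary search per element in a gap of length $\Oh(a'/a)$. This takes $\Oh(\log N)$ time and $\Oh(a\log(2a'/a))$ work, and the pieces follow by compaction. The work for all arrays is of the order of
\[
\sum_{j=1}^k\log\binom{n_j+q}{q}\leq\log\binom{N+kq}{kq},
\]
where the inequality follows from Vandermonde's identity. The same sum bounds the work for the block tree.
\end{proof}

To merge with $p\leq N/k$ processing elements, take the ranks $\lfloor rN/p\rfloor$ for $0\leq r<p$. As $kp\leq N$, the full table of $kp$ co-ranks can be written out within the work bound. Each processing element then merges its $k$ pieces by a stable sequential algorithm, without further communication. The numbers of elements they handle differ by at most one. The result is stable because the partition respects the order by key, array number and position.

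Proposition~\ref{prop:many} uses concurrent reads, since several runs may open the same block or bundle. We do not know whether the same bounds hold with exclusive reads.

\section{Lower bounds}\label{sec:lower}

Standard arguments show that the bounds above cannot be improved. We include them to make precise in which sense this holds.

\begin{proposition}\label{prop:lower}
The following worst-case bounds hold for deterministic algorithms.
\begin{enumerate}
\item For any $k\geq2$ positive array lengths and $i=\lfloor N/2\rfloor$, co-ranking requires reading $\Omega(k+\sum_j\log(1+u_j))$ keys.
\item Let $k$ be even, let all arrays have length $n$, and let $i=N/2$. For every constant $\alpha$, a CREW algorithm that co-ranks with at most $\alpha k\log(1+n)$ work takes $\Omega(\log N)$ time.
\item Let $N,k,q$ be powers of two with $2\leq k,q\leq N$. Partitioning $k$ equally long arrays into $q$ equally large output blocks requires $\Omega(\log\binom{N+kq}{N})$ comparisons in the comparison model.
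\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, use the keys $0$ and $1$ with exactly $i$ zeros in total. The co-ranks are then the numbers of zeros in the arrays, and reading a key yields one bit. Assume $n_1\geq\cdots\geq n_k$ and form the pairs $(A_1,A_2),(A_3,A_4),\ldots$. Fix the number of zeros in each pair, and in the unpaired array if there is one, to half its size, rounded up or down so that the total is $i$. The zeros of the pair $(A_{j-1},A_j)$ can be divided in $n_j+1$ ways. So at least
\[
\sum_{j\text{ even}}\log(1+n_j)\geq\frac12\sum_{j\geq2}\log(1+n_j)
\]
keys must be read. The last sum is at least $k-1$, at least $\sum_{j\geq2}\log(1+u_j)$, and at least $\log(1+N-n_1)\geq\log(1+u_1)$.

For the second claim, use the same inputs. For each pair, an adversary maintains the interval of divisions that are still possible, initially $n+1$ of them. If the algorithm reads $z$ keys of the pair in one step, these cut the interval into at most $z+1$ parts, and the adversary keeps a largest one. At the end every interval must be a single point. Some pair is read at most $2\alpha\log(1+n)$ times. By the inequality of the arithmetic and geometric means, the number $T$ of steps satisfies
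\[
\Big(1+\frac{2\alpha\log(1+n)}{T}\Big)^{T}\geq n+1 .
\]
With $T=\tau\log(1+n)$ this reads $\tau\log(1+2\alpha/\tau)\geq1$. Hence $\tau$ is bounded below by a positive constant that depends only on $\alpha$.

It remains to show $T=\Omega(\log k)$. Fill $k/2-1$ arrays with the key $0$ and one array with the key $1$. Given $k/2$ bits, fill each of the other arrays with $0$ if its bit is set, and with $2$ otherwise. The co-rank in the array of ones is zero exactly when some bit is set. Reading a key can be simulated by reading at most one bit. A CREW PRAM needs $\Omega(\log m)$ steps for the OR of $m$ bits, with any number of processors~\cite{CDR}. This gives $T=\Omega(\log k)$, and therefore $T=\Omega(\log N)$.

For the third claim, record how many elements each array contributes to each output block. Every $k\times q$ table of nonnegative integers with row sums $N/k$ and column sums $N/q$ occurs for some input, so it suffices to count such tables.

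If $kq\leq N$, let $v=N/(kq)$ and tile the table with $2\times2$ squares. In each square, choose an integer $z$ with $|z|\leq v$, and put $v+z$ on the diagonal and $v-z$ off it. This gives $(2v+1)^{kq/4}$ tables. If $kq>N$, let $v=kq/N$, which is at least two and divides both $k$ and $q$. Tiling the table with $v\times v$ permutation matrices gives $(v!)^{N/v}\geq v^{N/2}$ tables. In both cases the logarithm of the count is $\Omega(\log\binom{N+kq}{N})$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3, 1983.
\bibitem{AS} S.~G. Akl and N.~Santoro. Optimal parallel merging and sorting without memory conflicts. \emph{IEEE Trans. Computers}, 36, 1987.
\bibitem{ABSS} M.~Axtmann, T.~Bingmann, P.~Sanders, and C.~Schulz. Practical massively parallel sorting. In \emph{Proc. SPAA}, 2015. arXiv:1410.6754.
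\bibitem{Cha} B.~Chazelle. The soft heap: an approximate priority queue with optimal error rate. \emph{J. ACM}, 47, 2000.
\bibitem{CCWK} D.~Z. Chen, W.~Chen, K.~Wada, and K.~Kawaguchi. Parallel algorithms for partitioning sorted sets and related problems. \emph{Algorithmica}, 28, 2000.
\bibitem{Cole} R.~Cole. Parallel merge sort. \emph{SIAM J. Comput.}, 17, 1988.
\bibitem{CDR} S.~Cook, C.~Dwork, and R.~Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. \emph{SIAM J. Comput.}, 15, 1986.
\bibitem{FJ82} G.~N. Frederickson and D.~B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. \emph{J. Comput. Syst. Sci.}, 24, 1982.
\bibitem{FJ84} G.~N. Frederickson and D.~B. Johnson. Generalized selection and ranking: sorted matrices. \emph{SIAM J. Comput.}, 13, 1984.
\bibitem{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.}, 22, 1981.
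\bibitem{Han} Y.~Han. Optimal parallel selection. \emph{ACM Trans. Algorithms}, 3, 2007.
\bibitem{HNO} T.~Hayashi, K.~Nakano, and S.~Olariu. Weighted and unweighted selection algorithms for $k$ sorted sequences. In \emph{Proc. ISAAC}, 1997.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.
\bibitem{JaJa} J.~J\'aJ\'a. \emph{An Introduction to Parallel Algorithms}. Addison-Wesley, 1992.
\bibitem{KKZZ} H.~Kaplan, L.~Kozma, O.~Zamir, and U.~Zwick. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. In \emph{Proc. SOSA}, 2019. arXiv:1802.07041.
\bibitem{Pip} N.~Pippenger. Selection networks. \emph{SIAM J. Comput.}, 20, 1991.
\bibitem{SH} R.~Sarnath and X.~He. Efficient parallel algorithms for selection and searching on sorted matrices. In \emph{Proc. IPPS}, 1992.
\bibitem{SR} H.~Shen and S.~Ramnath. Optimal parallel selection in sorted matrices. \emph{Inform. Process. Lett.}, 59, 1996.
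\bibitem{ST} C.~Siebert and J.~L. Tr\"aff. Perfectly load-balanced, optimal, stable, parallel merge. arXiv:1303.4312, 2013.
\bibitem{VSIR} P.~J. Varman, S.~D. Scheufler, B.~R. Iyer, and G.~R. Ricard. Merging multiple lists on hierarchical-memory multiprocessors. \emph{J. Parallel Distrib. Comput.}, 12, 1991.
\end{thebibliography}

\end{document}
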